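# An Exact Cutting Plane Algorithm for Concave Minimization That Uses Only Shortened Concavity Cuts and Is Polynomial in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pure cutting plane algorithm minimizes a concave function over a polytope $P\subset\mathbb R^n$ by removing parts of $P$ that contain no better solution, until nothing is left. Porembski made such an algorithm finite and exact by cone adaptation, under a condition on the level sets and without a bound on the number of cuts. We dispense with both the condition and cone adaptation, and we bound the number of cuts. The objective need only be quasiconcave on $P$. Every cut is a concavity cut at a vertex of the current polytope, with steps shortened so that they end at or before the adjacent vertices. For fixed $n$ and rational constraints, degenerate or not, the cuts can be computed in polynomial time. For a nondegenerate polytope with $v$ vertices at most $c(n)\,v\ln^n(2/\delta)$ cuts are needed, where $\delta$ measures how far $P$ is from being degenerate. For every such polytope some concave objective requires at least $v/(n+1)$ cuts, even with full steps and cone adaptation.

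**Key words:** Concave minimization, Cutting plane, Concavity cut, Finite convergence, Universal barrier, Fixed dimension.

## 1. Introduction

We study the problem

$$\min\{f(x)\mid x\in P\},\qquad P=\{x\in\mathbb R^n\mid Ax\le b\},\tag{1.1}$$

where $P$ is a full-dimensional polytope with $v$ vertices and $A$ has $m$ rows, none of them zero. The real function $f$ is defined on a convex set containing $P$ and is quasiconcave, that is, its level sets $L(\gamma)=\{x\mid f(x)\ge\gamma\}$ are convex. This covers all concave functions. We call $P$ *nondegenerate* if exactly $n$ constraints are active at each vertex.

Horst and Tuy (1996) survey the methods for (1.1). Finite and exact branch and bound algorithms were given by Shectman and Sahinidis (1998) for separable objectives, by Locatelli and Thoai (2000), and by Al-Khayyal and Sherali (2000). Pure cutting plane algorithms, which go back to Tuy (1964), have been harder to control. Their basic tool is the concavity cut, derived from the cone at a vertex of the current polytope, and such cuts tend to lose depth as the iterations proceed (Zwart, 1971).

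The known remedies bring in other cuts. Majthay and Whinston (1974) obtain finiteness with facial cuts. For quadratic objectives, Qu, Zeng and Lou (2023) use doubly nonnegative relaxations. Porembski (2001) moves the apex of the cone away from the polytope. This *cone adaptation* gives finite convergence for every tolerance $\varepsilon>0$.

The closest earlier result is that of Porembski (2002, Theorems 3.3 and 4.1), who reaches $\varepsilon=0$ by combining cone adaptation with a rule for choosing vertices. He assumes that $f$ is concave on $\mathbb R^n$ with compact level sets. He also imposes the *FC condition*: for every incumbent value $\widehat f$, a segment joining two points of $L(\widehat f)$ on edges of $P$ may meet the boundary of $L(\widehat f)$ at its ends only. This can fail for piecewise linear objectives. It can be replaced by a test during the run, but finiteness is no longer guaranteed if the test keeps failing. No bound on the number of cuts is given.

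We show that concavity cuts at vertices of the current polytope suffice, provided that we may choose the vertex and shorten the steps along its edges. For every quasiconcave $f$ we obtain an exact minimum, with the following guarantees.

1. For arbitrary real data the number of cuts can be bounded in terms of $n$ and $m$ alone. For nondegenerate $P$ it can be bounded by $c(n)\,v\ln^n(2/\delta(P))$, with $\delta(P)$ defined in (3.7). For fixed $n$ and integer data bounded by $\Gamma\ge2$, the latter bound is $O(v\ln^n\Gamma)$ (Theorem 3.1).
2. For fixed $n$ and nondegenerate $P$ this is optimal up to the logarithmic factor, in the worst case over $f$, even among algorithms that use cone adaptation (Theorem 3.2).
3. For fixed $n$ and any rational $P$ the algorithm can be made to run in polynomial time, if a comparison of two objective values counts as one step (Theorem 4.1).

These results concern the power of concavity cuts. Problem (1.1) itself is easy in fixed dimension, by vertex enumeration, and our constants are far too large for practical use. We make no assertion about the classical algorithm that always takes full steps. That algorithm does become finite if our cuts are interleaved with its own (Corollary 4.1).

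Several ideas come from elsewhere. Read backwards, each of our cuts stacks a pyramid on a polytope. Gubeladze (2020) asked whether every polytope can be grown in this way from every polytope inside it. He proved this in dimension three, in a relaxed form in dimension four, and asymptotically in general. O'Rourke and Vîlcu (2020) dissect three-dimensional domes into pyramids by a double induction. We need an exact statement of this kind in all dimensions and prove it as an auxiliary result. Its bound is exponential in the number of vertices, so the main task is to apply it only to pieces of bounded size. We define the pieces by linearizing a convex function, as in Kelley (1960). We count them by a packing argument in the spirit of economic cap coverings (Bárány and Larman, 1988). The tilting of cuts in Section 4 is a device from integer programming (Schrijver, 1980).

Section 2 describes the cuts and shows how they remove a prescribed cap of a polytope. Section 3 divides the polytope into caps with few vertices and proves the upper and lower bounds. Section 4 treats degeneracy, running time and the use of deeper cuts.

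## 2. Valid cuts and truncations

Let $R\subseteq P$ be the current polytope and $\widehat f$ the value of the best point of $P$ found so far. We write cuts as $\ell(x)\ge0$ with $\ell$ affine. A cut is *valid* if every point of $R$ that it eliminates lies in $L(\widehat f)$. We call it *conical* if there is a convex cone $C\supseteq R$ with apex $u$ such that

$$\ell(u)<0\quad\text{and}\quad C\cap\{\ell\le0\}\subseteq L(\widehat f).\tag{2.1}$$

Conical cuts are valid. For a *concavity cut*, $u$ is a vertex of $R$ and $C$ is the cone $C(u)=u+\operatorname{cone}(R-u)$; see Benson (1999) for degenerate vertices. Classically the steps along the edges of $C(u)$ are taken as long as $L(\widehat f)$ allows. Cone adaptation produces conical cuts whose apex may lie outside $R$.

In the following definitions polytopes may have any dimension and may be empty. An affine function $\ell$ *truncates* $R$ at $u$ if $u$ is a vertex of $R$ with $\ell(u)<0$ and $\ell\ge0$ at all other vertices. The *base* of the truncation is $R\cap\{\ell=0\}$. For example, the constant $-1$ truncates a single point. A sequence $\ell_1,\dots,\ell_N$ *leads from $R$ to $Q$* if each $\ell_j$ truncates $R\cap\{\ell_1,\dots,\ell_{j-1}\ge0\}$ and $Q=R\cap\{\ell_1,\dots,\ell_N\ge0\}$.

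Truncation is a local notion. If two polytopes coincide in the open set $\{\ell<0\}$, they have the same vertices there, so $\ell$ truncates both or neither. In the first case the bases agree too, because $R\cap\{\ell\le0\}$ is then the closure of $R\cap\{\ell<0\}$.

**LEMMA 2.1.** *Let $R=\operatorname{conv}(W\cup\{u\})$ with $W$ finite, $\ell(u)<0$ and $\ell\ge0$ on $W$. For $w\in W$ let $w'$ be the zero of $\ell$ on $[u,w]$, and let $W'$ be the set of these points. Then $\ell$ truncates $R$ at $u$ with base $\operatorname{conv}W'$, and*

$$C(u)\cap\{\ell\le0\}=\operatorname{conv}(W'\cup\{u\}),\qquad R\cap\{\ell\ge0\}=\operatorname{conv}(W\cup W').$$

*Proof.* The point $u$ is the only generator of $R$ at which $\ell$ is negative, so $\ell$ truncates $R$ at $u$. The cone $C(u)$ consists of the points $u+\sum_w\lambda_w(w'-u)$ with $\lambda\ge0$, and $\ell$ has the value $(1-\sum_w\lambda_w)\ell(u)$ at such a point. This gives the first equation and the base. The second equation holds because every vertex of $R\cap\{\ell\ge0\}$ is a vertex of $R$ or of the base. □

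**THEOREM 2.1.** *Let $\ell_1,\dots,\ell_N$ lead from $P$ to $\emptyset$. Add these cuts in order, and before each cut update the incumbent with the vertex to be truncated and its adjacent vertices. Then every cut is a valid concavity cut, and the final incumbent is an exact global minimum of (1.1).*

*Proof.* Let $u$ be the vertex and $W$ its set of neighbours. After the update $W\cup\{u\}\subseteq L(\widehat f)$. The polytope $\operatorname{conv}(W\cup\{u\})$ has the same cone at $u$ as the current polytope. Hence Lemma 2.1 and the convexity of $L(\widehat f)$ give (2.1) with $C=C(u)$. Every point of $P$ is eliminated at some time, and $\widehat f$ never increases. So no point of $P$ is better than the final incumbent. □

It remains to find short sequences. The next lemma lets us ignore vertices that are screened from the point being removed.

**LEMMA 2.2.** *Let $D\subseteq Q$ be polytopes and $u$ a point such that $[u,w]$ meets $D$ for every vertex $w$ of $Q$. Then every sequence leading from $\operatorname{conv}(D\cup\{u\})$ to $D$ also leads from $\operatorname{conv}(Q\cup\{u\})$ to $Q$, with the same bases.*

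*Proof.* If $D=\emptyset$ then $Q=\emptyset$, and if $u\in D$ the sequence is empty. Exclude these trivial cases. The convex set $\Sigma=\{u+\lambda(y-u)\mid y\in D,\ \lambda\ge1\}$ contains the vertices of $Q$, and hence $Q$. So every segment from $u$ to a point of $Q$ meets $D$. With $X=\operatorname{conv}(D\cup\{u\})$ this gives $\operatorname{conv}(Q\cup\{u\})=X\cup Q$.

A member $\ell_j$ of the sequence is nonnegative on $D$ and negative somewhere on $X$. Thus $\ell_j(u)<0$, and $\ell_j\ge0$ on $\Sigma\supseteq Q$. If the first $j$ cuts reduce $X$ to $X_j$, they therefore reduce $X\cup Q$ to $X_j\cup Q$. The polytopes $X_{j-1}$ and $X_{j-1}\cup Q$ coincide in $\{\ell_j<0\}$, so $\ell_j$ truncates both with the same base. The last polytope is $D\cup Q=Q$. □

**PROPOSITION 2.1.** *Let $r\ge1$, $|W|\le r$ and $\dim\operatorname{conv}(W\cup\{u\})\le d$. Then a sequence of at most $2^{r^d}-1$ truncations leads from $\operatorname{conv}(W\cup\{u\})$ to $\operatorname{conv}W$, and each of its bases is the convex hull of at most $|W|$ points.*

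*Proof.* We fix $r$ and use induction on $d$. If $u\in\operatorname{conv}W$ no cut is needed, and if $W=\emptyset$ one cut suffices. This settles $d=0$. Let $d\ge1$ and $\beta=2^{r^{d-1}}-1$. We prove the following claim, for all pairs $(u,W)$ as in the proposition, by induction on $k\ge1$.

*Claim. Suppose that an affine function $h$ vanishes at $u$, is nonnegative on $W$, and is positive at exactly $k$ points of $W$. Then there is a sequence of the required kind of length at most $\beta(1+\beta)^{k-1}$.*

Split $W$ into $W_0$ and $W_+$ according as $h=0$ or $h>0$. The polytope $\Phi_0=\operatorname{conv}(W_0\cup\{u\})$ has dimension at most $d-1$. Hence there are $p\le\beta$ truncations $\ell_j$ that produce polytopes $\Phi_1,\dots,\Phi_p=\operatorname{conv}W_0$ from $\Phi_0$. Let $u_j$ be the vertex removed by $\ell_j$, and let $\operatorname{conv}Z_j$ be the base, where $|Z_j|\le|W_0|$. It suffices to pass from $\operatorname{conv}(\Phi_{j-1}\cup W_+)$ to $\operatorname{conv}(\Phi_j\cup W_+)$ with at most $(1+\beta)^{k-1}$ truncations.

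We have $\Phi_{j-1}=\operatorname{conv}(\Phi_j\cup\{u_j\})$, and every segment from $u_j$ to a point of $\Phi_j$ meets $\operatorname{conv}Z_j$. By Lemma 2.2 it is enough to pass

$$\text{from }\ \operatorname{conv}(Z_j\cup W_+\cup\{u_j\})\ \text{ to }\ \operatorname{conv}(Z_j\cup W_+).\tag{2.2}$$

Put

$$\ell=\ell_j+\mu h,\qquad \mu=\max_{w\in W_+}\frac{-\ell_j(w)}{h(w)}.$$

Then $\ell(u_j)<0$, $\ell=0$ on $Z_j$, and $\ell\ge0$ on $W_+$ with equality at least once. Let $w_1,\dots,w_t$ be the points of $W_+$ at which $\ell>0$, so that $t\le k-1$. Let $T$ consist of the other points of $Z_j\cup W_+$, and let $w_i'$ be the zero of $\ell$ on $[u_j,w_i]$. For $0\le i\le t$ define

$$Q_i=\operatorname{conv}\big(T\cup\{w_1,\dots,w_t\}\cup\{w'_{i+1},\dots,w'_t\}\big),$$
$$N_i=T\cup\{w_1,\dots,w_i\}\cup\{w'_{i+1},\dots,w'_t\}.$$

Note that $|N_i|\le|W|$. By Lemma 2.1, $\ell$ truncates the first polytope in (2.2), has base $\operatorname{conv}N_0$, and leaves $Q_0$. The second polytope in (2.2) is $Q_t$. If $t=0$, in particular if $k=1$, we are done.

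Let $1\le i\le t$. We have $Q_{i-1}=\operatorname{conv}(Q_i\cup\{w_i'\})$. For $l>i$ the segments $[w_i',w_l]$ and $[w_i,w_l']$ meet, since they join two corners of the possibly degenerate triangle $u_jw_iw_l$ to the opposite sides. The second segment lies in $\operatorname{conv}N_i$. By Lemma 2.2, a sequence from $\operatorname{conv}(N_i\cup\{w_i'\})$ to $\operatorname{conv}N_i$ therefore leads from $Q_{i-1}$ to $Q_i$. The function $\ell$ vanishes at $w_i'$, is nonnegative on $N_i$, and is positive at exactly $i<k$ points of $N_i$. So the claim applies to $(w_i',N_i)$. Altogether (2.2) takes at most

$$1+\sum_{i=1}^t\beta(1+\beta)^{i-1}=(1+\beta)^t\le(1+\beta)^{k-1}$$

truncations, and each base is spanned by at most $|W|$ points. This proves the claim.

Finally, if $W\ne\emptyset$ and $u\notin\operatorname{conv}W$, some affine $h$ vanishes at $u$ and is positive on $W$. The claim gives the length bound $\beta(1+\beta)^{r-1}\le(1+\beta)^r-1=2^{r^d}-1$. □

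**COROLLARY 2.1.** *Let $R\subset\mathbb R^n$ be a polytope and $g$ an affine function such that the cap $R\cap\{g\le0\}$ has at most $r$ vertices. Then at most $r2^{r^n}$ truncations lead from $R$ to $R\cap\{g\ge0\}$. They can be computed from $g$ and the vertices of the cap.*

*Proof.* Let $u_1,\dots,u_p$ be the vertices of $R$ at which $g<0$. They are vertices of the cap, as are the vertices of $R\cap\{g=0\}$. Put

$$Q_i=\operatorname{conv}\big((R\cap\{g\ge0\})\cup\{u_{i+1},\dots,u_p\}\big),\quad D_i=\operatorname{conv}\big((R\cap\{g=0\})\cup\{u_{i+1},\dots,u_p\}\big).$$

Then $Q_0=R$, and every segment from $u_i$ to a vertex of $Q_i$ meets $D_i$. By Proposition 2.1 and Lemma 2.2, fewer than $2^{r^n}$ truncations lead from $Q_{i-1}$ to $Q_i$. □

## 3. Finite convergence and the number of cuts

### 3.1. INTRODUCTION

With $g\equiv-1$, Corollary 2.1 already gives a finite and exact algorithm, but its bound $v2^{v^n}$ is exponential even in fixed dimension. On the other hand, a cap whose number of vertices is bounded in terms of $n$ costs only a constant number of cuts. These cuts also leave no trace: afterwards the polytope is described by the old constraints and one new inequality.

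We therefore look for a short sequence of caps that exhausts $P$ and in which each cap meets only a bounded number of constraints, including those left by earlier caps. The caps must be small where many facets come close together, and large elsewhere. A barrier function for a slightly enlarged polytope supplies the right local scale, and it also tells us where to cut next.

### 3.2. A BARRIER FUNCTION AND THE CHOICE OF CAPS

Let $R=\{x\mid s_i(x)\ge0\text{ for all }i\}$ be a full-dimensional polytope. Scale the affine functions $s_i$ so that $s_i(z)=1$ at an interior point $z$, and let $S\ge1$ bound all $s_i$ on $R$. Let the integer $q$ and $\delta\in(0,1]$ satisfy

$$|\{i\mid s_i(x)<\delta\}|\le q\qquad\text{for all }x\in R.\tag{3.1}$$

Put $t_i=s_i+\delta$ and

$$K=\{x\mid t_i(x)\ge0\text{ for all }i\}=z+(1+\delta)(R-z).$$

Then $R\subset\operatorname{int}K$. The *universal barrier* of $K$ (Nesterov and Nemirovskii, 1994) is

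$$F(x)=\ln\operatorname{vol}\big((K-x)^\circ\big),\qquad x\in\operatorname{int}K,$$

where $^\circ$ denotes the polar set. It is a self-concordant barrier with parameter $n$ (Lee and Yue, 2021). In particular it is convex and defines norms $\|h\|_y=(h^{\mathsf T}\nabla^2F(y)h)^{1/2}$. We use the following consequences (Nesterov, 2004, Sections 4.1 and 4.2), in which $y\in\operatorname{int}K$ and $\rho=\|x-y\|_y$.

- **(B1)** If $\rho<1$, then $x\in\operatorname{int}K$ and $(1-\rho)\|h\|_y\le\|h\|_x\le\|h\|_y/(1-\rho)$ for all $h$.
- **(B2)** If $x\in\operatorname{int}K$, then $F(x)-F(y)-\nabla F(y)^{\mathsf T}(x-y)\ge\rho-\ln(1+\rho)$.
- **(B3)** $|\nabla F(y)^{\mathsf T}h|\le\sqrt n\,\|h\|_y\le n\|h\|_y$ for all $h$.
- **(B4)** If $x\in K$ and $\nabla F(y)^{\mathsf T}(x-y)\ge0$, then $\rho\le n+2\sqrt n\le3n$.

By (B1), each $t_i$ is nonnegative on the unit ball of $\|\cdot\|_y$ around $y$. Hence

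$$|t_i(x)-t_i(y)|\le\|x-y\|_y\,t_i(y).\tag{3.2}$$

Applying (B4) to one of the points $y\pm h$ gives

$$y+h\in K\ \text{ and }\ y-h\in K\quad\Longrightarrow\quad\|h\|_y\le3n.\tag{3.3}$$

We also need a formula for $F$. Let $p_i=-\nabla s_i$. Triangulate the normal cone at each vertex of $R$, using as generators vectors $p_i$ of constraints active there. Let $\mathcal T$ be the family of index sets of all the resulting $n$-dimensional simplicial cones. The polytope $K$ has the same normal cones and active sets as $R$. Within the normal cone at a vertex $w$ of $K$, the set $(K-x)^\circ$ is given by $p^{\mathsf T}(w-x)\le1$. Moreover $p_i^{\mathsf T}(w-x)=t_i(x)$ if constraint $i$ is active at $w$. Therefore

$$e^{F(x)}=\frac1{n!}\sum_{B\in\mathcal T}\frac{|\det(p_i)_{i\in B}|}{\prod_{i\in B}t_i(x)}.\tag{3.4}$$

Fix $\kappa=1/400$ and $\theta=\kappa/(10n)$.

**Procedure CAP.** Set $R_1=R$. For $k=1,2,\dots$, as long as $R_k\ne\emptyset$:

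1. Choose a vertex $x_k$ of $R_k$ that maximizes the convex function $F$ on $R_k$.
2. Choose $y_k\in\operatorname{int}K$ with $\|x_k-y_k\|_{y_k}\le\theta$.
3. Put $g_k(x)=-\nabla F(y_k)^{\mathsf T}(x-y_k)-\kappa$ and $C_k=R_k\cap\{g_k\le0\}$.
4. Pass from $R_k$ to $R_{k+1}=R_k\cap\{g_k\ge0\}$ by the truncations of Corollary 2.1.

One may always take $y_k=x_k$. The freedom in step 2 is used for rounding in Section 4. Let

$$E_k=\{x\mid\|x-y_k\|_{y_k}\le\theta\},$$

so that $x_k\in E_k$. Two applications of (B1) show that

$$\|w-y_j\|_{y_j}\le\tfrac1{10}\ \text{ and }\ \|w-y_k\|_{y_k}\le\tfrac1{10}\quad\Longrightarrow\quad\tfrac12\|\cdot\|_{y_j}\le\|\cdot\|_{y_k}\le2\|\cdot\|_{y_j}.\tag{3.5}$$

**LEMMA 3.1.** *Every $x\in C_k$ satisfies $\|x-y_k\|_{y_k}<1/10$. The ellipsoids $E_k$ are pairwise disjoint.*

*Proof.* Convexity, (B3) and (B1) give

$$F(x_k)-F(y_k)\le\nabla F(x_k)^{\mathsf T}(x_k-y_k)\le2n\theta=\kappa/5.$$

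Let $x\in C_k$ and $\rho=\|x-y_k\|_{y_k}$. Since $F(x)\le F(x_k)$ and $g_k(x)\le0$, (B2) yields

$$\rho-\ln(1+\rho)\le\kappa/5+\kappa=0.003<0.1-\ln1.1.$$

The left side increases with $\rho$, so $\rho<1/10$.

Now let $j<k$. From $g_j(x_k)\ge0$ and (B3) we get $\|x_k-y_j\|_{y_j}\ge\kappa/n=10\theta$. If some $w$ belonged to $E_j\cap E_k$, then (3.5) would give

$$\|x_k-y_j\|_{y_j}\le2\|x_k-w\|_{y_k}+\|w-y_j\|_{y_j}\le5\theta,$$

a contradiction. □

**PROPOSITION 3.1.** *Each cap $C_k$ has at most $r(n,q)=\big(q+1+(8000n)^n\big)^n$ vertices.*

*Proof.* The cap is described by the inequalities $s_i\ge0$, $g_j\ge0$ for $j<k$, and $g_k\le0$. We count those that are active somewhere on it.

Suppose that $s_i(w)=0$ for some $w\in C_k$. By (3.2) and Lemma 3.1, $\delta=t_i(w)\ge0.9\,t_i(y_k)$. Hence $t_i(x_k)\le(1+\theta)t_i(y_k)<2\delta$, that is, $s_i(x_k)<\delta$. By (3.1) there are at most $q$ such indices $i$.

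Suppose that $g_j(w)=0$ for some $j<k$ and $w\in C_k$. Since $R_k\subseteq R_j$, the point $w$ also lies in $C_j$. By Lemma 3.1, (3.5) applies. Measured in $\|\cdot\|_{y_k}$, the ellipsoid $E_j$ therefore contains a ball of radius $\theta/2$, and it lies within distance $2(\theta+0.1)+0.1<1$ of $y_k$. As the $E_j$ are disjoint, a comparison of volumes shows that there are at most $(2/\theta)^n=(8000n)^n$ such indices $j$.

Every vertex of $C_k$ is determined by $n$ inequalities active at it, and the bound follows. □

**PROPOSITION 3.2.** *Procedure CAP stops after at most $c_1(n)\,|\mathcal T|\ln^n(8S/\delta)$ iterations, where $c_1(n)$ depends only on $n$.*

*Proof.* We integrate $e^F$ over the disjoint sets $E_k$.

For a lower bound, let $U$ be the unit ball of $\|\cdot\|_{y_k}$ and $Y=(K-y_k)^\circ$. By (3.3), $(K-y_k)\cap(y_k-K)\subseteq3nU$. Taking polars and using $0\in Y$, we obtain

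$$\tfrac1{3n}U^\circ\subseteq\operatorname{conv}(Y\cup-Y)\subseteq Y-Y.$$

Every convex body $Y\subset\mathbb R^n$ satisfies $\operatorname{vol}(Y-Y)\le\binom{2n}{n}\operatorname{vol}Y\le4^n\operatorname{vol}Y$ (Rogers and Shephard, 1957). Thus $e^{F(y_k)}\ge(12n)^{-n}\operatorname{vol}U^\circ$. Since $U$ is an ellipsoid centred at the origin, $\operatorname{vol}U\cdot\operatorname{vol}U^\circ=\omega_n^2$, where $\omega_n$ is the volume of the Euclidean unit ball. The function $e^F$ is convex and $E_k=y_k+\theta U$ is symmetric about $y_k$. Hence

$$\int_{E_k}e^F\,dx\ \ge\ e^{F(y_k)}\operatorname{vol}E_k\ \ge\ \omega_n^2\Big(\frac{\theta}{12n}\Big)^n.\tag{3.6}$$

For an upper bound, note that $\delta\le t_i(x_k)\le2S$. By (3.2), $t_i$ varies on $E_k$ by a factor of at most $(1+\theta)/(1-\theta)<2$. So every $E_k$ lies in

$$\Omega=\{x\mid\delta/2\le t_i(x)\le4S\text{ for all }i\}.$$

In the term of (3.4) belonging to $B$, take $(t_i)_{i\in B}$ as coordinates. The Jacobian cancels the determinant, and we obtain

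$$\int_\Omega e^F\,dx\le\frac{|\mathcal T|}{n!}\Big(\int_{\delta/2}^{4S}\frac{dt}{t}\Big)^n=\frac{|\mathcal T|}{n!}\ln^n(8S/\delta).$$

Together with (3.6) this bounds the number of iterations. □

### 3.3. THE CUTTING PLANE ALGORITHM

Let $z$ be the centroid of $P$, let $a_i^{\mathsf T}$ be the rows of $A$, and put $s_i(x)=(b_i-a_i^{\mathsf T}x)/(b_i-a_i^{\mathsf T}z)$. The classical inclusion $z-P\subseteq n(P-z)$ for the centroid shows that $s_i\le n+1$ on $P$, so we may take $S=n+1$. Define

$$\delta(P)=\min_{|I|=n+1}\ \min_{x\in P}\ \max_{i\in I}s_i(x).\tag{3.7}$$

This number lies in $[0,1]$ and is unchanged by affine changes of coordinates. It is positive exactly when $P$ is nondegenerate.

The algorithm applies Procedure CAP to $R=P$ and updates the incumbent before each truncation, as in Theorem 2.1. Condition (3.1) always holds for $(q,\delta)=(m,1)$. For nondegenerate $P$ it also holds for $(q,\delta)=(n,\delta(P))$.

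**THEOREM 3.1.** *For every quasiconcave $f$ the algorithm ends with an exact global minimum of (1.1). Each of its cuts is a concavity cut at a vertex of the current polytope, with steps that end at or before the adjacent vertices.*

1. *With $(q,\delta)=(m,1)$, the number of cuts is bounded by a function of $n$ and $m$.*
2. *If $P$ is nondegenerate and $(q,\delta)=(n,\delta(P))$, the number of cuts is at most*
$$c(n)\,v\,\ln^n\big(2/\delta(P)\big).$$
*If, in addition, the entries of $A$ and $b$ are integers of absolute value at most $\Gamma\ge2$, it is at most $c'(n)\,v\ln^n\Gamma$. Here $c(n)$ and $c'(n)$ depend only on $n$.*

*Proof.* Let $r=r(n,q)$. By Corollary 2.1 and Propositions 3.1 and 3.2, the procedure leads from $P$ to $\emptyset$ with at most

$$r2^{r^n}c_1(n)\,|\mathcal T|\,\ln^n\big(8(n+1)/\delta\big)$$

truncations. Theorem 2.1 gives exactness and the form of the cuts. In general $|\mathcal T|\le m^n$, which proves part 1. For nondegenerate $P$ every normal cone is simplicial, so $|\mathcal T|=v$. This gives the first bound in part 2.

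For integer data put $\Lambda=(n+1)!\,\Gamma^{n+1}$. For $|I|=n+1$, the number $\min_{x\in P}\max_{i\in I}(b_i-a_i^{\mathsf T}x)$ is the positive optimal value of a linear program in $n+1$ variables. By Cramer's rule it is at least $1/\Lambda$. By the same rule, $b_i-a_i^{\mathsf T}x\le\Lambda$ at every vertex of $P$, and hence at $z$. Thus $\delta(P)\ge\Lambda^{-2}$, which gives the second bound. □

The algorithm meets every vertex of $P$. Up to a factor depending on $n$, neither longer steps nor cone adaptation can avoid this cost.

**THEOREM 3.2.** *Let $P$ be nondegenerate, and let $f$ be the concave function $\min_is_i$ on $\mathbb R^n$. Then every pure cutting plane algorithm whose cuts satisfy (2.1) needs at least $v/(n+1)$ cuts. This holds even if it stops as soon as it finds a cut $\ell\ge0$ with $\ell\le0$ on the current polytope.*

*Proof.* Incumbents are feasible, so $\widehat f\ge0$ and $L(\widehat f)\subseteq P$. Consider a cut satisfying (2.1), and a point $x\ne u$ of the current polytope with $\ell(x)<0$. The ray from $u$ through $x$ stays in $C\cap\{\ell\le0\}\subseteq P$ for some distance beyond $x$. So $x$ is not a vertex of $P$. Each cut therefore eliminates at most one vertex of $P$.

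If the algorithm stops with its $N$th cut $\ell_N$, then all but at most $N$ vertices of $P$ lie in $H=\{\ell_N=0\}$. This set is a hyperplane or empty. Each vertex in $H$ has a neighbour outside $H$, because its edges span $\mathbb R^n$. Each vertex has exactly $n$ neighbours. Hence at most $nN$ vertices lie in $H$, and $v\le(n+1)N$. □

## 4. Degenerate polytopes and implementation

For degenerate polytopes, part 1 of Theorem 3.1 is not a polynomial bound, since a cap containing a degenerate vertex meets all facets through that vertex. We deal with this by first cutting off the boundary of $P$ with steeply tilted cuts, only a few of which pass through any remaining point. Throughout this section $n$ is fixed, and *size* means binary encoding length. We begin with the running time of Procedure CAP.

**PROPOSITION 4.1.** *Fix $n$ and $q$. Let a rational system describe a full-dimensional polytope $R\subset\mathbb R^n$, with at most $q$ constraints active at any point of $R$. Then a sequence leading from $R$ to $\emptyset$ can be computed in polynomial time.*

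*Proof.* Discard constant constraints. In fixed dimension, vertices, faces and triangulations can be computed in polynomial time. Let $z$ be the average of $n+1$ affinely independent vertices, and let $S$ be the largest value of any $s_i$ at a vertex. Let $\delta$ be the least of $1$ and the numbers $\min_{x\in R}\max_{i\in I}s_i(x)$ with $|I|=q+1$. These numbers are positive optimal values of polynomially many linear programs. So (3.1) holds, and $S$ and $\delta$ have polynomial size. By Proposition 3.2 the number of iterations is polynomial.

Put $\varrho=\delta/(2\max_i\|p_i\|_1)$. The Euclidean ball of radius $2\varrho$ around any point of $R$ lies in $K$. Obtain $y_k$ by rounding $x_k$ to a fixed dyadic grid, with Euclidean error at most $\theta\varrho/(3n)$. Then $K$ contains the ball of radius $\varrho$ around $y_k$. By (3.3), $\|h\|_{y_k}\le3n\|h\|_2/\varrho$ for all $h$, so $y_k$ is admissible in step 2.

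By (3.4), $e^F$ and $\nabla F$ are rational functions that can be evaluated exactly in polynomial time. Because the grid is fixed, the sizes of $y_k$ and $g_k$ have a polynomial bound independent of $k$. The polytopes $R_k$ and $C_k$ are described by the $s_i$ and the $g_j$ alone. Their vertices, and $x_k$ among them, can therefore be found in polynomial time.

Finally, $C_k$ has at most $r(n,q)$ vertices, a constant. On such an input the construction of Section 2 performs a bounded number of arithmetic operations and solves a bounded number of linear programs with boundedly many variables and constraints. So step 4 takes polynomial time too. □

The next lemma extends truncations of a face to the whole polytope. All cuts are tilted in the same direction, which keeps their size from growing exponentially along the sequence.

**LEMMA 4.1.** *Let $R\subset\mathbb R^n$, $n\ge1$, be a polytope, and let $\sigma$ be affine with $\sigma\ge0$ on $R$. Let $\ell_1,\dots,\ell_p$ lead from the face $R\cap\{\sigma=0\}$ to $\emptyset$. Suppose that $\sigma$, the $\ell_j$ and the constraints of $R$ have integer coefficients. Let the integer $\Gamma\ge1$ bound the absolute values of these coefficients, and of all $\ell_j$ on $R$. Put*

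$$M=(n+2)!\,\Gamma^{n+1},\qquad\lambda_j=\ell_j+M^j\sigma.$$

*Then the following hold.*

1. *The sequence $\lambda_1,\dots,\lambda_p$ leads from $R$ to a polytope on which $\sigma>0$.*
2. *If $x\in R$ and $\lambda_j(x)\le0$ for some $j$, then $\sigma(x)<1/\Gamma$.*
3. *At most $n+1$ of the $\lambda_j$ vanish at any point where $\sigma\ne0$.*

*Proof.* (1) Let $R'=R\cap\{\lambda_1,\dots,\lambda_{j-1}\ge0\}$. On $\{\sigma=0\}$ each $\lambda_i$ equals $\ell_i$. So $\lambda_j$ is negative at exactly one vertex of the face $R'\cap\{\sigma=0\}$, and this face is empty after the last cut. It remains to show that $\lambda_j(w)\ge0$ for every vertex $w$ of $R'$ with $\sigma(w)>0$.

Such a vertex solves a nonsingular system of $n$ integer equations. Row $i$ of its matrix has the form $e_i+\mu_i\nabla\sigma$, where the entries of $e_i$ are bounded by $\Gamma$ and $0\le\mu_i\le M^{j-1}$. Expand the determinant by linearity in the rows. Terms containing $\nabla\sigma$ twice vanish, so its absolute value is at most $(n+1)!\,\Gamma^nM^{j-1}$. By Cramer's rule, $\sigma(w)$ is at least the reciprocal of this number. Hence $M^j\sigma(w)\ge(n+2)\Gamma$, and $\lambda_j(w)>0$.

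(2) Here $\sigma(x)\le\Gamma/M^j\le\Gamma/M<1/\Gamma$.

(3) Suppose that $\lambda_j(x)=0$ for all $j\in J$, where $|J|=n+2$. Affine functions form a space of dimension $n+1$. By Cramer's rule there is a nontrivial relation $\sum_{j\in J}\alpha_j\ell_j=0$ with integers $|\alpha_j|\le(n+1)!\,\Gamma^{n+1}<M$. If $\sigma(x)\ne0$, it follows that $\sum_{j\in J}\alpha_jM^j=0$. The nonzero $\alpha_j$ of lowest index would then be divisible by $M$, which is impossible. □

**THEOREM 4.1.** *Fix $n$. From any rational system describing a polytope $P\subset\mathbb R^n$, a sequence of truncations leading from $P$ to $\emptyset$ can be computed in polynomial time.*

*Consequently, for rational constraints and every quasiconcave $f$, problem (1.1) is solved exactly by polynomially many shortened concavity cuts, each of polynomial size and each derived at a vertex of the current polytope. The running time is polynomial if a comparison of two values of $f$ counts as one step.*

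*Proof.* The second statement follows from the first and Theorem 2.1. We prove the first by induction on $n$, the case $n=0$ being trivial. If a polytope in $\mathbb R^n$ has dimension less than $n$, deleting a suitable coordinate is injective on its affine hull. The induction hypothesis thus covers all such polytopes. So let $P$ be full-dimensional, with integer data and no zero row.

We carry out rounds $d=0,\dots,n-1$. Before round $d$, the current polytope $R$ will have three properties:

- (a) it has been obtained from $P$ by truncations computed in polynomial time;
- (b) it meets no face of $P$ of dimension less than $d$;
- (c) at most $d(n+1)$ of the added cuts are active at any of its points.

These hold for $d=0$ and $R=P$.

Consider the $d$-dimensional faces $G$ of $P$ that meet $R$. There are polynomially many. Let $\sigma_G$ be the sum of the slacks $b_i-a_i^{\mathsf T}x$ that vanish on all of $G$. Then $\sigma_G\ge0$ on $P$, with equality exactly on $G$. Since $\dim(R\cap G)<n$, we can compute in polynomial time a sequence leading from $R\cap G$ to $\emptyset$. We scale its members to have integer coefficients.

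By (b), the sets $R\cap G$ are pairwise disjoint. For $G\ne G'$, the minimum of $\max\{\sigma_G,\sigma_{G'}\}$ on $R$ is therefore the positive value of a linear program. Choose an integer $\Gamma$ of polynomial size that meets the requirements of Lemma 4.1 for every $G$, and such that all these minima are at least $1/\Gamma$. Then the sets

$$U_G=\{x\in R\mid\sigma_G(x)<1/\Gamma\}$$

are pairwise disjoint.

Now add the tilted sequences of Lemma 4.1, one face after another. By part 2 of the lemma, a cut belonging to $G$ is positive on $R\setminus U_G$. So the region in which it is negative is unaffected by the cuts belonging to other faces. By locality and part 1, it is still a truncation when its turn comes. The number $M^j$ has $O(j\log M)$ digits, so (a) is preserved. Part 1 gives (b) for $d+1$. At a remaining point, the active cuts of this round all belong to one face $G$, and $\sigma_G>0$ there. By part 3 there are at most $n+1$ of them, which gives (c).

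As the number of rounds is fixed, their total time is polynomial. After the last round $R\subseteq\operatorname{int}P$, so at most $n(n+1)$ constraints are active at any point of $R$. If $R$ is empty we are done, and if $\dim R<n$ the induction hypothesis applies. Otherwise we use Proposition 4.1 with $q=n(n+1)$. □

The sequences above do not depend on $f$, and for a favourable objective deeper cuts may finish much earlier. The two kinds of cuts can be combined if, as in cone adaptation, the apex of a cone may lie outside the current polytope.

**COROLLARY 4.1.** *Let $\ell_1,\dots,\ell_N$ be a sequence from Theorem 3.1 or Theorem 4.1. Consider any method that generates valid cuts for (1.1), such as concavity cuts with full steps or cone adaptation with $\varepsilon=0$. After each of its cuts, unless the polytope is empty, add the first $\ell_j$ that is negative somewhere on the current polytope. Before doing so, update the incumbent with the points that Theorem 2.1 prescribes for $\ell_j$ in the original sequence. Then all added cuts are conical, and an exact global minimum is certified after at most $2N$ cuts in total.*

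*Proof.* The current polytope lies in $P\cap\{\ell_1,\dots,\ell_{j-1}\ge0\}$. It is therefore contained in the cone used for $\ell_j$ in Theorem 2.1, and (2.1) holds. The chosen index $j$ increases strictly, so the polytope is empty after at most $N$ added cuts. All cuts are valid, so the final incumbent is optimal. □

We do not know whether the logarithmic factor in Theorem 3.1 can be removed in general. Nor do we know whether, for every fixed $n$, a number of truncations polynomial in $m$ alone suffices for arbitrary real data.

## References

Al-Khayyal, F.A. and Sherali, H.D. (2000), On Finitely Terminating Branch-and-Bound Algorithms for Some Global Optimization Problems, *SIAM Journal on Optimization* 10, 1049–1057.

Bárány, I. and Larman, D.G. (1988), Convex Bodies, Economic Cap Coverings, Random Polytopes, *Mathematika* 35, 274–291.

Benson, H.P. (1999), Generalized γ-Valid Cut Procedure for Concave Minimization, *Journal of Optimization Theory and Applications* 102, 289–298.

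Gubeladze, J. (2020), The Pyramidal Growth, arXiv:2002.08520.

Horst, R. and Tuy, H. (1996), *Global Optimization: Deterministic Approaches*, 3rd edition, Springer, Berlin.

Kelley, J.E. (1960), The Cutting-Plane Method for Solving Convex Programs, *Journal of the Society for Industrial and Applied Mathematics* 8, 703–712.

Lee, Y.T. and Yue, M.-C. (2021), Universal Barrier Is n-Self-Concordant, *Mathematics of Operations Research* 46, 1129–1148.

Locatelli, M. and Thoai, N.V. (2000), Finite Exact Branch-and-Bound Algorithms for Concave Minimization over Polytopes, *Journal of Global Optimization* 18, 107–128.

Majthay, A. and Whinston, A. (1974), Quasi-Concave Minimization Subject to Linear Constraints, *Discrete Mathematics* 9, 35–59.

Nesterov, Y. (2004), *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston.

Nesterov, Y. and Nemirovskii, A. (1994), *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia.

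O'Rourke, J. and Vîlcu, C. (2020), Tailoring for Every Body: Reshaping Convex Polyhedra, arXiv:2008.01759.

Porembski, M. (2001), Finitely Convergent Cutting Planes for Concave Minimization, *Journal of Global Optimization* 20, 113–136.

Porembski, M. (2002), Cone Adaptation Strategies for a Finite and Exact Cutting Plane Algorithm for Concave Minimization, *Journal of Global Optimization* 24, 89–107.

Qu, Z., Zeng, T. and Lou, Y. (2023), Globally Solving Concave Quadratic Programs via Doubly Nonnegative Relaxation, arXiv:2302.05930.

Rogers, C.A. and Shephard, G.C. (1957), The Difference Body of a Convex Body, *Archiv der Mathematik* 8, 220–233.

Schrijver, A. (1980), On Cutting Planes, *Annals of Discrete Mathematics* 9, 291–296.

Shectman, J.P. and Sahinidis, N.V. (1998), A Finite Algorithm for Global Minimization of Separable Concave Programs, *Journal of Global Optimization* 12, 1–36.

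Tuy, H. (1964), Concave Programming under Linear Constraints, *Soviet Mathematics* 5, 1437–1440.

Zwart, P. (1971), Computational Aspects of the Use of Cutting Planes in Global Optimization, *Proceedings of the 1971 Annual Conference of the ACM*, 457–465.
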